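# Binary Coding of the Slack Is Optimal up to an Additive Constant for Quadratic Penalties of Random Knapsack Constraints, but Not for Cubic Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Büther and Briskorn remove the continuous variable of a knapsack problem by a binary code. The same code is the usual way to turn a knapsack constraint into a quadratic penalty. We ask whether any quadratic penalty that keeps the item variables can do with fewer additional binary variables, called flags. Take $n\ge C\log R$ independent uniform weights from $\{1,\dots,R\}$, and a capacity whose share of the total weight is bounded away from 0 and 1. With high probability, a slack range of length $\sigma$ then requires $\log_2(\sigma+1)-O(1)$ flags, whatever real coefficients are used. The bound extends to approximate reformulations. For $m$ random constraints with $n\ge Cm\log(nR)$, whose capacities are the loads of a random selection, binary coding is with high probability optimal up to $O(\log n)$ flags per constraint. In contrast, every knapsack constraint with an $L$-bit capacity has a cubic penalty with $2\lceil\sqrt L\rceil+\lceil\log_2 n\rceil$ flags.

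**Keywords:** knapsack problem with a single continuous variable, binary representation, slack variable, quadratic unconstrained binary optimization, quadratization, lower bound

## 1 Introduction

In the 0-1 knapsack problem with a single continuous variable (KPC), extra capacity can be bought at a linear price. Büther and Briskorn [3] eliminate the continuous variable by writing it as a weighted sum of flags. They want as few flags as possible, and they observe that $\lceil\log_2(\sigma+1)\rceil$ is the minimum among codes representing $\sigma+1$ values. This leaves open whether a reformulation has to represent the variable at all.

The question matters most when the target problem admits no inequalities. The main example is quadratic unconstrained binary optimization (QUBO), where the standard model applies the same code to the slack of a constraint, see Lucas [7]. On quantum hardware every flag occupies a qubit, and several ways of saving flags have been proposed. Montañez-Barrera et al. [10] give up exactness. Van den Heuvel et al. [12] reduce the range of the slack. Mochida and Yasuda [9] use terms of higher order for bounds on a binary-encoded integer.

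There is a serious reason to expect savings. A knapsack inequality with $n$ items and $L$-bit data is a disjunction of $O(nL)$ equations in truncated weights, see Hansen and Podolskii [6] and Nederlof et al. [11]. Each equation has a quadratic penalty without flags, and $O(\log(nL))$ bits suffice to name the right one. A lower bound must therefore show that one quadratic polynomial cannot switch between such equations cheaply.

Known lower bounds concern other situations. Anthony et al. [1] treat generic real-valued functions. Boros et al. [2] treat symmetric functions, including cardinality constraints, where the answer is logarithmic in $n$. Closest to our work, Friedl et al. [4] prove that a quadratic penalty for the gate comparing two $k$-bit numbers needs $k-1$ flags. They use an explicit list of pairs of assignments built from the bits of the gate. Our lemma 2 also compares pairs of assignments, and our main task is to find enough of them when the weights have no such structure.

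We show that, for random weights, sufficiently many items and non-extreme capacities, no quadratic penalty on the item variables saves more than a constant number of flags. The bound holds for each slack range and each permitted error. We also bound the possible savings for several random constraints. Finally, we show that cubic terms reduce $L$ flags to about $2\sqrt L+\log_2 n$ for every instance.

Section 2 introduces the model and an exchange property of quadratic penalties. Section 3 proves the lower bounds. Section 4 presents the code of higher degree, and section 5 concludes.

## 2 Model Formulation and First Insights

Logarithms are to base 2. There are $n$ items and $m$ integer capacities $b=(b_1,\dots,b_m)$. Item $j$ has a vector $w_j=(w_{1j},\dots,w_{mj})$ of positive integer weights. A *selection* is a vector $x\in\{0,1\}^n$, and its *load* is $w(x)=\sum_j w_jx_j$. It is *feasible* if $w(x)\le b$ and *tight* if $w(x)=b$. For $m=1$ we put $W=\sum_jw_j$ and assume $0<b<W$. The KPC whose adjustment is bounded below by zero reads

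$$\max\Big\{\sum_j p_jx_j-c\,s\ :\ w(x)\le b+s,\ x\in\{0,1\}^n,\ s\ge0\Big\},\qquad c>0. \tag{1}$$

Let $Q(x,y)$ be a real polynomial in $x$ and in flags $y\in\{0,1\}^q$. Put $g(x)=\min_yQ(x,y)$, and fix a minimizer $y(x)$ for every $x$.

**Definition 1.** A selection is *admissible* for the slack range $\sigma$ if $b_i-\sigma\le w(x)_i\le b_i$ for all $i$. For $t\ge0$, we call $Q$ a *$(\sigma,t)$-penalty* if there is $\gamma\ge0$ such that

- (P1) $g(x)\ge0$ for all $x$;
- (P2) $g(x)\le\gamma$ for all admissible $x$;
- (P3) $g(x)>4\gamma$ whenever $w(x)_i>b_i+t$ for some $i$.

An *exact penalty* is the case $\sigma=\infty$ and $t=\gamma=0$. Thus $g$ vanishes on feasible selections and is positive on all others.

For $m=1$ the definition covers three further situations.

**A. Two-sided constraints.** If $g$ vanishes when $b-\sigma\le w(x)\le b$ and is positive otherwise, then $Q$ is a $(\sigma,0)$-penalty. This constraint occurs in [3] when the adjustment is limited on both sides.

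**B. Profit-independent penalties.** Suppose that for every positive profit vector $p$ and all large $M$, maximizing $p\cdot x-MQ(x,y)$ returns only optimal solutions of the standard knapsack problem. Normalize $\min Q=0$. Given $x$, assign profit 1 to its items and $1/(n+1)$ to the others. An inclusion-maximal feasible $x$ is then the unique optimum, so $g(x)=0$. An infeasible $x$ is more profitable than every feasible selection, so $g(x)>0$. Hence $Q$ is a $(w_{\min}-1,0)$-penalty, where $w_{\min}$ is the smallest weight.

**C. Reformulations of the KPC.** Call $Q$ an *$\varepsilon$-reformulation* if $|g(x)-\max\{0,w(x)-b\}|\le\varepsilon$ for all $x$. This says that maximizing $p\cdot x-cQ$ over the flags gives every selection its value in (1) up to $c\varepsilon$. Then $Q+\varepsilon$ is a $(b,8\varepsilon)$-penalty, with $\gamma=2\varepsilon$.

Formulations with linear equations are included as well, since a large multiple of the squared residuals can be added to $Q$. We first record what binary coding achieves.

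**Lemma 1.** *Let $m=1$. For every integer $\sigma\ge0$, situation A can be realized by a quadratic $Q$ with $\lceil\log(\sigma+1)\rceil$ flags. For every $\varepsilon\ge0$ there is a quadratic $\varepsilon$-reformulation with $\lceil\log(W/h+1)\rceil+1$ flags, where $h=\max\{1,4\varepsilon\}$.*

*Proof.* For the first claim take $Q=(b-w(x)-\mu)^2$, where $\mu$ is the code of [3] for $\{0,\dots,\sigma\}$.

For the second, put $e=w(x)-b$ and $e^+=\max\{0,e\}$. Let $\mu$ code $\{0,h,2h,\dots,H\}$ with $H\ge W$. With one more flag $y_0$, take

$$Q=y_0\mu+\big(e-\mu+(1-y_0)H\big)^2/h.$$

Since $z^2/h\ge z-h/4$, we have $Q\ge e^+-h/4$ for both values of $y_0$. If $e\ge0$, then $y_0=1$ and $\mu=h\lfloor e/h\rfloor$ give $Q\le e$. If $e<0$, then $y_0=0$ and the code nearest to $e+H$ give $Q\le h/4$. For $h=1$ both errors vanish, because $z^2\ge z$ for integers and $e+H$ is itself a code value. □

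The next lemma is the only place where the lower bounds use the degree of $Q$.

**Lemma 2.** *Let $Q$ be a quadratic $(\sigma,t)$-penalty. Let $u,u'$ be tight with $y(u)=y(u')$, and let $v,v'$ be admissible with $y(v)=y(v')$. If $u,u'$ differ in the same set of items as $v,v'$, then $|w(v)-w(v')|_\infty\le2t$.*

*Proof.* Write $Q(x,y)=A(x)+\ell_y(x)$, where $\ell_y$ is affine and the quadratic form $A$ does not depend on $y$. For all real vectors $r,z$,

$$Q(r+z,y)+Q(r-z,y)=2Q(r,y)+2A(z). \tag{2}$$

Write $u,u'=r\pm z$ and $v,v'=r'\pm z'$. The midpoints $r,r'$ equal $1/2$ on the same items, so $r\pm z'$ and $r'\pm z$ are selections too.

Apply (2) at $r'$ with flags $y(v)$, once to $z'$ and once to $z$. By (P1) and (P2), this gives $2A(z')-2A(z)\le2\gamma$. Applying (2) at $r$ with flags $y=y(u)$ then gives

$$Q(r+z',y)+Q(r-z',y)=Q(u,y)+Q(u',y)+2A(z')-2A(z)\le4\gamma.$$

Both terms on the left are nonnegative, so $g(r\pm z')\le4\gamma$. These selections have loads $b\pm w(z')$. By (P3), $|w(z')|_\infty\le t$. □

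## 3 Quadratic Penalties

Let $\oplus$ denote coordinatewise addition modulo 2. Adding a fixed vector $\tau$ to two selections preserves the set of items in which they differ. We will take a large set $Z$ of tight selections with common flags and choose $\tau$ so that $Z\oplus\tau$ has many different loads. Lemma 2 then forces many different flag vectors. Nothing is known about $Z$ except its size.

We use Chernoff's bound and the bounded differences inequality [8]. The latter concerns a function of $k$ independent variables that changes by at most $R$ when one variable changes. It exceeds its mean by $a$ or more with probability at most $\exp(-2a^2/(kR^2))$, and the same holds for the lower tail.

### 3.1 The Loads of a Shifted Set

Put $\alpha=10^{-5}$. Let $\|a\|$ be the distance from $a$ to the nearest integer. For $\theta\in[-\frac12,\frac12]^m$, say that item $j$ *detects* $\theta$ if

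$$\|\theta\cdot w_j\|\ge\lambda(\theta):=\min\{1,R|\theta|_\infty\}/12.$$

**Definition 2.** A set $J$ of $k\ge1$ items is *spread* if

- (S1) $\alpha k\ge m\log(kR+1)$, which implies $k\ge10^6$;
- (S2) all its weights are at most $R$, and $w_{1j}\ge R/2$ for $j\in J$;
- (S3) the vectors $\theta$ detected by fewer than $k/4$ of its items form a set of measure at most $e^{-k/150}$.

**Lemma 3.** *Let $R\ge2$ and assume (S1). Draw the weights of $k$ items independently and uniformly from $\{1,\dots,R\}$, conditioned on $w_{1j}\ge R/2$ for all $j$. These items are spread with probability at least $1-e^{-k/150}$.*

*Proof.* Fix $\theta\ne0$ and an index $i$ with $|\theta_i|=|\theta|_\infty$. The weight $w_{ij}$ is uniform on $R'\ge\max\{2,R/2\}$ consecutive integers. Put $h=\min\{\lfloor R'/2\rfloor,\lfloor1/(2|\theta_i|)\rfloor\}\ge1$. Then

$$\tfrac12\ge h|\theta_i|\ge\min\{R'|\theta_i|/3,\ 1/4\}\ge2\lambda(\theta).$$

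Fix the other weights of item $j$. Of two values of $w_{ij}$ that differ by $h$, at least one makes the item detect $\theta$. Each residue class modulo $h$ contains at least two possible values. Hence the item detects $\theta$ with probability at least $1/3$.

Fewer than $k/4$ items detect $\theta$ with probability at most $e^{-k/72}$. Integrate over $\theta$ and apply Markov's inequality. □

For a set $S$ of items, let $\rho(S)$ be the largest probability with which a uniformly random subset of $S$ has a given load. Put

$$\rho_0=\big(61\sqrt{m/k}\,/R\big)^m.$$

The following estimate uses the standard Fourier method, as in Halász [5]. It allows some items to be deleted adversarially.

**Lemma 4.** *Let $J$ be spread. Let $\Delta\subseteq J$ contain each item independently with probability at least $3/8$. Let $S\subseteq\Delta$ be any random set with $|\Delta\setminus S|\le k/32$. Then $\mathbb E\rho(S)\le4\rho_0$. In particular, $\rho(J)\le4\rho_0$.*

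*Proof.* Fourier inversion and $|\cos\pi a|\le e^{-4\|a\|^2}$ give

$$\rho(S)\le\int_{[-1/2,1/2]^m}\exp\Big(-4\sum_{j\in S}\|\theta\cdot w_j\|^2\Big)\,d\theta.$$

Fix $\theta$ outside the exceptional set of (S3). By Chernoff's bound, $\Delta$ contains at least $k/16$ items detecting $\theta$, except with probability $e^{-k/192}$. In that case $S$ contains at least $k/32$ of them, and the integrand is at most $\exp(-k\min\{1,R^2|\theta|_\infty^2\}/1152)$. Using $|\theta|_\infty^2\ge|\theta|_2^2/m$, we obtain

$$\mathbb E\rho(S)\le e^{-k/150}+e^{-k/192}+e^{-k/1152}+\Big(\frac{1152\pi m}{kR^2}\Big)^{m/2}.$$

The last term is at most $\rho_0$. By (S1), each other term is at most $2^{-\alpha k}\le(kR)^{-m}\le\rho_0$. □

**Theorem 1.** *Let $J$ be a spread set of $k$ items, and let $Z\subseteq\{0,1\}^J$ satisfy $|Z|\ge2^{(1-2\alpha)k}$. For some $\tau\in\{0,1\}^J$, the set $Z\oplus\tau$ has at least $\sqrt k/(700\rho_0)$ different loads. For $m=1$ this is at least $2^{-16}kR$.*

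For $m=1$, the shifted set thus attains a constant fraction of all conceivable loads.

*Proof.* We construct a random element $v$ of $Z\oplus\tau$ and show that two independent copies rarely have the same load.

*Nearest points.* For $a\in\{0,1\}^J$ let $\varphi(a)\in Z$ minimize the distance $\sum_jw_{1j}|a_j-\varphi(a)_j|$. Call this distance $D(a)$, and let $F(a)$ be the set of items in which $a$ and $\varphi(a)$ differ. Let $\bar D$ be the mean of $D$ for uniform $a$. The function $D$ vanishes on $Z$, and flipping one bit changes it by at most $R$. The bounded differences inequality gives $2^{-2\alpha k}\le\exp(-2\bar D^2/(kR^2))$, so

$$\bar D\le\sqrt\alpha\,kR. \tag{3}$$

*The experiment.* Choose $\tau$ uniformly. Independently choose $\beta$ uniformly among the numbers $\frac14+30i/\sqrt k$, $i=0,1,\dots$, that are at most $\frac12$. There are $K\ge\sqrt k/120$ of them. Let $\xi\in\{0,1\}^J$ have independent bits with mean $\beta$, and put

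$$a=\tau\oplus\xi,\qquad v=\varphi(a)\oplus\tau.$$

The vector $a$ is uniform and independent of $(\beta,\xi)$. The vector $v$ arises from $\xi$ by flipping the bits in $F(a)$. With $W_1=\sum_{j\in J}w_{1j}$, it follows that

$$\mathbb E\,[\,w(v)_1\mid a,\beta\,]=\beta W_1+(1-2\beta)D(a). \tag{4}$$

Call the outcome *good* if $|D(a)-\bar D|\le2R\sqrt k$ and $w(v)_1$ lies within $2R\sqrt k$ of (4). By the bounded differences inequality, this has probability at least $1-4e^{-8}\ge7/8$. By (S2), (3) and $k\ge10^6$, a good outcome satisfies

$$|F(a)|\le2D(a)/R\le k/64,\qquad \big|w(v)_1-\bar D-\beta(W_1-2\bar D)\big|\le4R\sqrt k. \tag{5}$$

*Collisions.* Repeat the experiment with the same $\tau$ and fresh $\beta',\xi'$, obtaining $a',v'$. Let $\mathcal C$ be the event that both outcomes are good and $w(v)=w(v')$.

We have $W_1-2\bar D\ge kR/3$. Different values of $\beta$ therefore give centres in (5) that are at least $10R\sqrt k$ apart. Hence $\mathcal C$ implies $\beta=\beta'$, which has probability $1/K$.

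Condition on a common value $\beta=\beta'$. Let $\Delta$ be the set where $\xi$ and $\xi'$ differ, which is also the set where $a$ and $a'$ differ. It contains each item independently with probability $2\beta(1-\beta)\ge3/8$. Put $S=\Delta\setminus(F(a)\cup F(a'))$ if both removed sets have at most $k/64$ items. Otherwise $\mathcal C$ is impossible, and we put $S=\Delta$.

Given $a$ and $a'$, the pair $(\xi,\xi')$ is conditioned only on its difference set $\Delta$. So the bits of $\xi$ are still independent, and those in $\Delta$ are uniform. Suppose $\mathcal C$ is possible, and fix the bits outside $S$. Then $w(v)-w(v')$ equals a constant plus $\sum_{j\in S}(2\xi_j-1)w_j$. It vanishes with probability at most $\rho(S)$. Lemma 4 yields

$$\Pr[\mathcal C]\le4\rho_0/K.$$

Suppose every set $Z\oplus\tau$ has at most $\Lambda$ loads. Given $\tau$, the two experiments are independent, so the Cauchy–Schwarz inequality gives $\Pr[\mathcal C\mid\tau]\ge\Pr[\text{good}\mid\tau]^2/\Lambda$. Averaging over $\tau$ gives $\Pr[\mathcal C]\ge(7/8)^2/\Lambda$. Therefore $\Lambda\ge49K/(256\rho_0)\ge\sqrt k/(700\rho_0)$. □

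### 3.2 A Single Capacity

The items outside $J$ will serve to move loads to the capacity.

**Lemma 5.** *For every $\delta\in(0,\frac12)$ there is $C$ with the following property. Let $m=1$, $R\ge2$ and $n\ge C\log R$, and draw the weights independently and uniformly from $\{1,\dots,R\}$. With probability at least $1-2^{-n/C}$, there is a spread set $J$ of $k\ge\delta n/40$ items such that every integer in $[\delta W-kR,(1-\delta)W]$ is the load of a selection avoiding $J$.*

*Proof.* Put $n'=\lfloor\delta n/10\rfloor$ and $k=\lfloor n'/3\rfloor$. For large $C$, we have $k\ge\delta n/40$ and (S1) holds. Fix disjoint groups $N_1,N_2,N_3$ of $n'$ items each. Let $N_4$ be the remaining items, of total weight $W_4$.

Except with probability exponentially small in $n$, we have $W\ge nR/3$, and both $N_1$ and $N_2$ contain $k$ items of weight at least $R/2$. By lemma 3 we may also assume that the first $k$ such items form spread sets $J\subseteq N_1$ and $J'\subseteq N_2$. Since $\delta W\ge3n'R$, the integers in question lie in $(kR,W_4]$.

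Fix the weights outside $N_3$, with $J'$ spread. Let $\Sigma\subseteq[0,kR]$ be the set of loads of subsets of $J'$. By Chebyshev's inequality, three quarters of these subsets have loads in an interval of length $2R\sqrt k$. By lemma 4, each load belongs to at most a fraction $244/(R\sqrt k)$ of the subsets. Cutting the interval into at most $3\sqrt k$ blocks of $R$ consecutive integers, we find a block with at least $R/1000$ elements of $\Sigma$.

Fix an integer $r\in(kR,W_4]$. For each prefix sum $P$ of the weights in $N_4$, including 0, consider the window $\{r-P-R,\dots,r-P-1\}$. Consecutive prefix sums differ by at most $R$. So the windows cover the integers in $[0,kR]$, and two of them cover the part of $\Sigma$ in our block. One window therefore contains at least $R/2000$ elements of $\Sigma$.

For this $P$, each item $j\in N_3$ independently satisfies $r-P-w_j\in\Sigma$ with probability at least $1/2000$. One success represents $r$. The probability that some $r$ is not represented is at most $nR\,e^{-n'/2000}$, which is exponentially small in $n$ for large $C$. □

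We now obtain the main result.

**Theorem 2.** *For every $\delta\in(0,\frac12)$ there is $C$ with the following property. Let $m=1$, $R\ge2$ and $n\ge C\log R$, and draw the weights independently and uniformly from $\{1,\dots,R\}$. With probability at least $1-2^{-n/C}$, simultaneously for all integers $b\in[\delta W,(1-\delta)W]$ and $\sigma\in[0,b]$ and all $t\ge0$, every quadratic $(\sigma,t)$-penalty has*

$$q\ \ge\ \log\frac{\sigma+1}{t+1}-C.$$

*Proof.* Take $J$ from lemma 5 and put $\sigma'=\min\{\sigma,kR\}$. Since $\sigma\le nR$, we have $\sigma'+1\ge(\delta/40)(\sigma+1)$. If $q>\alpha k$, then $q\ge\log(\sigma'+1)$ by (S1), and we are done. Assume $q\le\alpha k$.

At least $2^k/(kR+1)\ge2^{(1-\alpha)k}$ subsets of $J$ have the same load $z$. Add to each of them one fixed selection of load $b-z$ that avoids $J$. The resulting selections are tight, and at least $2^{(1-2\alpha)k}$ of them have the same flags. Let $Z$ consist of their restrictions to $J$.

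By theorem 1, some $Z\oplus\tau$ has at least $2^{-16}kR$ loads. Cover $\{0,\dots,kR\}$ by at most $4kR/(\sigma'+1)$ intervals $[e-\sigma',e]$ with integers $0\le e\le kR$. One of them contains at least $2^{-18}(\sigma'+1)$ of these loads. Choose one element of $Z\oplus\tau$ for each such load. Add to all of them one fixed selection of load $b-e$ that avoids $J$.

We obtain at least $2^{-18}(\sigma'+1)$ admissible selections with different integer loads. Any two differ in the same items as two tight selections with common flags. By lemma 2, at most $2t+1$ of them share a flag vector. Hence

$$2^q\ \ge\ \frac{\sigma'+1}{2^{18}(2t+1)}\ \ge\ \frac{\delta}{2^{25}}\cdot\frac{\sigma+1}{t+1}.\qquad\square$$

**Corollary 1.** *For weights as in the conclusion of theorem 2 and $b\in[\delta W,(1-\delta)W]$, a quadratic $Q$ needs at least*

- *$\log(b+1)-C$ flags if it is an exact penalty;*
- *$\log(\sigma+1)-C$ flags for the two-sided constraint of situation A, where $\sigma\le b$;*
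- *$\log w_{\min}-C$ flags if it is a profit-independent penalty;*
- *$\log\big(b/(1+\varepsilon)\big)-C-3$ flags if it is an $\varepsilon$-reformulation of the KPC.*

*Proof.* Insert the values of $\sigma$ and $t$ from section 2, using $\sigma=b$ for an exact penalty. For the third case, enlarge $C$ to at least $1/\delta$, so that $w_{\min}\le W/n\le b$. □

By lemma 1, the first two bounds are tight up to an additive constant, and so is the fourth for $\varepsilon\le b$. In the third case $\lceil\log R\rceil$ flags suffice, since maximal feasible selections have slack below $R$. As $w_{\min}\ge R/n^2$ with probability at least $1-1/n$, the gap there is typically at most $2\log n+O(1)$.

### 3.3 Several Capacities

With several constraints, one might hope to share flags between them. For large random weights this saves little.

**Theorem 3.** *There is a constant $C$ with the following property. Let $R\ge2$ and $n\ge Cm\log(nR)$. Draw all weights independently and uniformly from $\{1,\dots,R\}$, and let $b=w(x^*)$ for an independent uniformly random selection $x^*$. With probability at least $1-2^{-n/C}$, every exact quadratic penalty has*

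$$q\ \ge\ m\log R+\frac m2\log\frac nm-Cm.$$

*Proof.* Put $k=\lfloor n/10\rfloor$. Except with probability exponentially small in $n$, the following three statements hold.

First, there are $k$ items with $w_{1j}\ge R/2$, and the first $k$ form a spread set $J$, by lemma 3.

Second, $b_i\ge kR$ for all $i$, since $b_i$ is a sum of $n$ independent terms in $[0,R]$, each of mean at least $R/4$. Thus all subsets of $J$ are feasible.

Third, at least $2^{(1-\alpha)k}$ subsets of $J$ have the same load as the restriction of $x^*$ to $J$. Indeed, this fails with probability at most $(kR+1)^m2^{-\alpha k}$, which is at most $2^{-\alpha k/2}$ for large $C$.

If $q>\alpha k$, the claim follows from (S1). Otherwise, complete the subsets in the third statement by $x^*$ outside $J$. At least $2^{(1-2\alpha)k}$ of these tight selections have common flags. Apply theorem 1 to their restrictions to $J$, and set all variables outside $J$ to zero in the shifted set.

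This gives at least $\sqrt k/(700\rho_0)\ge1/\rho_0$ feasible selections with different loads. By lemma 2 with $t=0$, their flag vectors are pairwise different. Hence $q\ge m\log(R\sqrt{k/m}/61)$. □

Separate binary codes use at most $m(\log R+\log n+2)$ flags. On these instances they are therefore optimal up to $\log n+O(1)$ flags per constraint.

## 4 Floating-Point Coding of the Slack

Lemma 2 rests on the fact that the flags cannot change the quadratic form $A$. In degree three they can. We use this to code the slack by an exponent and a short mantissa. The truncated equations are those of [6, 11]. The saving comes from letting all exponents share one mantissa and balancing its length against the number of exponents.

**Theorem 4.** *Let $m=1$ and $d\ge3$, with arbitrary positive integer weights.*

*4i If $b<2^L$, there is an exact penalty of degree at most $d$ with $(d-1)\lceil L^{1/(d-1)}\rceil+\lceil\log n\rceil$ flags.*

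*4ii If $W<2^L$, there is a $0$-reformulation of the KPC of degree at most $d$ with $d\lceil L^{1/(d-1)}\rceil+\lceil\log n\rceil$ flags.*

*Proof.*

4i Put $h=\lceil L^{1/(d-1)}\rceil$, $B=2^h$ and $T=h^{d-2}$, so that $B^T>b$. Let $r=b-w(x)$ be the slack. For $0\le i<T$ define the truncated slack

$$r_i(x)=\lfloor b/B^i\rfloor-\sum_j\lfloor w_j/B^i\rfloor x_j.$$

Then $r_0=r$, and

$$r/B^i-1<r_i(x)\le r/B^i+n. \tag{6}$$

Put $o_0=0$ and $o_i=n$ for $i\ge1$. If $r_i\ge o_i$ for some $i$, then $r\ge0$. Conversely, suppose $r\ge0$, and take the smallest $i\ge0$ with $r<nB^{i+1}$. Then $i<T$, and either $i=0$ or $r\ge nB^i$. By (6) and integrality, $0\le r_i-o_i<nB$ in both cases.

Let $\mu$ be a binary number with $h+\lceil\log n\rceil$ flags. Introduce $d-2$ further groups $G$ of $h$ flags each. There are $T$ products containing one flag from every group; call them $\chi_0,\dots,\chi_{T-1}$. Define

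$$Q=\sum_G\Big(\sum_{y\in G}y-1\Big)^2+\sum_{i=0}^{T-1}\chi_i\,\big(r_i(x)-o_i-\mu\big)^2.$$

This polynomial has degree at most $d$ and takes nonnegative integer values. It vanishes precisely when each group has exactly one flag set and $\mu=r_i-o_i$ for the index $i$ so selected. By the preceding paragraph, this is possible if and only if $x$ is feasible.

4ii As in [3], split the solutions into those with $w(x)\le b$ and those with $\sum_jw_j(1-x_j)\le W-b$. Double the first group to $2h$ flags. Products using its first half select the truncated equations of the first constraint. Products using its second half select those of the second constraint.

Let $Q$ be the resulting polynomial, and let $\eta$ be the sum of the flags in the second half. Put

$$Q'=\eta\,(w(x)-b)+(h+2)W\,Q.$$

Every $x$ has flags with $Q=0$, and all such flags give $Q'=\max\{0,w(x)-b\}$. Flags with $Q\ge1$ give $Q'\ge2W$ and are never optimal. □

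As an example, take 1024 items and a 100-bit capacity. The binary code uses 100 flags, while the cubic penalty uses 30. Asymptotically, take $R=2^{\lfloor n/C\rfloor}$ in theorem 2. With high probability, an exact quadratic penalty then needs $\Omega(n)$ flags, while $O(\sqrt n)$ suffice in degree three.

## 5 Conclusions and Outlook

We have studied how many flags it takes to eliminate the slack or the capacity adjustment of a knapsack problem, when the item variables are kept and no inequalities remain.

- For one random constraint with $n\ge C\log R$ and a non-extreme capacity, binary coding is with high probability optimal among quadratic penalties up to an additive constant. This holds for every slack range, and for every error $\varepsilon\le b$ in the KPC.
- For $m$ random constraints as in theorem 3, at most $\log n+O(1)$ flags per constraint can be saved.
- For every single constraint with an $L$-bit capacity, degree $d\ge3$ allows $O(dL^{1/(d-1)}+\log n)$ flags.

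The constants in the lower bounds are large and have not been optimized, so these statements are asymptotic. They do not apply to formulations tailored to one profit vector that preserve only an optimal solution. Such formulations always exist without flags, although they may be hard to find.

Two questions remain. First, we have not proved a matching lower bound for $d\ge3$, and we do not know whether the exponent $1/(d-1)$ is best possible. Second, theorem 3 treats dense constraints. The elastic generalized assignment problem, proposed in [3] as the next candidate for binary coding, would require a version of theorem 1 for sparse weight vectors.

## References

[1] M. Anthony, E. Boros, Y. Crama, and A. Gruber. Quadratic reformulations of nonlinear binary optimization problems. *Mathematical Programming*, 162:115–144, 2017.

[2] E. Boros, Y. Crama, and E. Rodríguez-Heck. Compact quadratizations for pseudo-Boolean functions. *Journal of Combinatorial Optimization*, 39:687–707, 2020.

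[3] M. Büther and D. Briskorn. Reducing the 0-1 knapsack problem with a single continuous variable to the standard 0-1 knapsack problem. Manuskripte aus den Instituten für Betriebswirtschaftslehre der Universität Kiel, No. 629, 2007.

[4] K. Friedl, L. Gegő, L. Kabódi, and V. Nemkin. Succinct QUBO formulations for permutation problems by sorting networks. arXiv:2603.07579, 2026.

[5] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8:197–211, 1977.

[6] K. A. Hansen and V. V. Podolskii. Exact threshold circuits. In *Proceedings of the 25th IEEE Conference on Computational Complexity*, pages 270–279, 2010.

[7] A. Lucas. Ising formulations of many NP problems. *Frontiers in Physics*, 2:5, 2014.

[8] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

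[9] N. Mochida and S. Yasuda. Compact slack-free penalty functions for inequality constraints in higher-order unconstrained binary optimization. arXiv:2611.25102, 2026.

[10] J. A. Montañez-Barrera, D. Willsch, A. Maldonado-Romo, and K. Michielsen. Unbalanced penalization: a new approach to encode inequality constraints of combinatorial problems for quantum optimization algorithms. *Quantum Science and Technology*, 9:025022, 2024.

[11] J. Nederlof, E. J. van Leeuwen, and R. van der Zwaan. Reducing a target interval to a few exact queries. In *Mathematical Foundations of Computer Science*, LNCS 7464, pages 718–727, 2012.

[12] P. van den Heuvel, V. Mehta, D. Willsch, J. A. Montanez-Barrera, and K. Michielsen. Resource-efficient formulations of the knapsack problem for quantum computing. arXiv:2611.06797, 2026.
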